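\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\adv}{\mathrm{adv}}
\allowdisplaybreaks

\begin{document}

\title{Private and Deceptive Information Retrieval from Databases with Bounded Memory or Bounded Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private information retrieval (PIR) assumes that nothing about a query reaches another database. Deceptive information retrieval (DIR) also assumes that nothing about it survives to a later time. We replace ``nothing'' by ``$B$ bits'' and find the price in download. There are $K$ files of $L$ bits, which do not change during a retrieval. The databases answer truthfully and are computationally unbounded, privacy is statistical, upload is not counted, and $B\geq\log^2L$. For fixed $K$, the optimal download from a \emph{single} database that carries $B$ bits from one query to the next is $\min\{KL,\,L+\log B\}+O(\log L)$. For a fixed number $N\geq2$ of databases that remember everything and exchange $B$ bits, it is $D_KL+\frac{N}{N-1}(K-D_K)\log B+O(\log L)$ whenever $\log B$ is at most a small constant times $L$, where $1/D_K$ is the classical PIR capacity. That capacity is retained if and only if $\log B=o(L)$. These optimal schemes are interactive and have exponentially long queries. Among one-round linear schemes the optimum for $B\leq L^2$ is $D_KL+\Theta(\sqrt B)$, attained with $O(L^2)$ upload. Finally, for databases that carry nothing between retrieval sessions, we find the DIR capacity at every level of deception for a single database, and for $N$ databases when $K=2$ or $\log B=o(L)$.
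\end{abstract}

\section{Introduction}

A user who asks a database for a file reveals which file it wants. Private information retrieval (PIR) \cite{CGKS} avoids this by splitting the request into queries that are harmless one at a time. With $K$ files replicated in $N\geq 2$ non-colluding databases, the least download per retrieved bit is
\begin{align}\label{SJ}
D_K=1+\frac1N+\dots+\frac1{N^{K-1}},
\end{align}
with or without interaction \cite{SJ,SJmulti}. If one party sees all the queries, the cost is $K$ \cite{CGKS,SJ}. The whole gain therefore rests on the queries never being compared, and a little comparison can destroy it. In the basic scheme of \cite{SJ}, two databases can find the required index by comparing a few bits. Collusion models such as \cite{SJcoll} let small groups share everything, but do not allow information from all the databases to be combined.

Vithana and Ulukus \cite{DIR} introduced deceptive information retrieval (DIR), where dummy queries make the databases' predictions worse than a blind guess. Their model has a time axis and a second isolation assumption: a database keeps no record of earlier queries. They propose databases that track queries as a direction for future work. The two assumptions are of the same kind. Each says that zero bits flow between queries, across space in one case and across time in the other. In this work, we ask what privacy and deception cost when $B$ bits flow.

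Security from bounded resources has a long history. The bounded storage model \cite{Maurer} supports unconditionally secure oblivious transfer and encryption \cite{CCM,GZ}, and communication complexity underlies leakage-resilient secret sharing and computation \cite{DP,GIMSS}. Our setting keeps the features of the PIR capacity problem: a database sees each query in full, its answer depends only on that query and the files, and the aim is the exact download. Several of our tools have precedents. That a collision in the answers betrays the required index is the idea of \cite{IKO}, used for interactive protocols in \cite{HHRS}. The communication needed to attack separately held random hash functions is studied in \cite{BFM}. Our privacy lemma builds on the information complexity method \cite{BJKS,Jayram}. Our linear results rest on the quadratic communication complexity of rank problems, due to Sherstov and Storozhenko \cite{SS}. The answer patterns that we disguise are those of \cite{SRR} and \cite{SJ}.

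We consider truthful but curious databases, statistical privacy, uncounted upload, and files that stay fixed during a retrieval. For a single database with $B$ bits of memory, the optimal download is the smaller of $KL$ and $L+\log B$, up to $O(\log L)$. Thus one database with subexponential memory allows rate $1$, rather than $1/K$. For $N$ databases exchanging $B$ bits, the cost \eqref{SJ} survives exactly as long as $B$ is subexponential in $L$, and we find the exact coefficient of $\log B$ up to a small exponential budget. The same methods give the DIR capacity in these models, in the cases listed in Theorem~\ref{thm:dir}.

The schemes work as follows. The user first downloads a few random hash bits of the files. These define a \emph{cell}, the set of file contents with the same hash values. Later queries are random tables that are correlated only on the cell. Decoding succeeds because the true files lie in the cell. To notice the correlation, the databases need a second point of the cell, and each hash bit doubles the cost of finding one. The converses show that a search for such points works against every scheme.

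\section{Problem Formulation and System Model}

Each of $N$ databases stores $K\geq2$ independent files, each uniform on $\F_2^L$. We write $W=(W_1,\dots,W_K)\in\Omega=(\F_2^L)^K$ and $[K]=\{1,\dots,K\}$. Logarithms are binary. We fix $N$ and $K$ and let $L$ grow. Implied constants depend only on $N$ and $K$, and $O(\cdot)$ terms may have either sign.

A \emph{session} has $T$ time instances, where $T$ is chosen by the scheme, and the files do not change within it. At each instance the user sends a query to each database. The query depends on the uniform required index $\theta$, on private randomness $Z$, and on earlier answers, where $(\theta,Z)$ is independent of $W$. A query $Q$ is a finite string that describes a function $\Omega\to\{0,1\}^{\ell(Q)}$, and the answer is $Q(W)$. A null query has $\ell(Q)=0$. The user must decode $W_\theta$ without error. The download $\Delta$ is the sum of $\ell(Q)$ over the session.

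The databases know the scheme and $W$, share random coins, and have unlimited computing power. A \emph{strategy} is limited only by a budget $B$, and we assume $B\geq\log^2L$ throughout.

\begin{definition}[Bounded memory, $N=1$]
The database holds a state of $B$ bits. At each instance it computes a new state from the old state, the current query, $W$ and the coins. These four items form its \emph{view} at that instance.
\end{definition}

\begin{definition}[Bounded communication, $N\geq2$]
Each database keeps all of its own queries. The databases run an interactive protocol in which they write at most $B$ bits in total on a common blackboard. The \emph{view} of a database consists of its queries, the blackboard, $W$ and the coins.
\end{definition}

A scheme is \emph{$\delta$-private} if, for every strategy and every view, the laws of the view under any two values of $\theta$ are within total variation distance $\delta$. We write $\Delta^*$ for the infimum of $\E[\Delta]$ over $\frac1L$-private schemes.

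For deception we follow \cite{DIR}. For each requirement $\theta$, the user runs one real session and, later, $M$ dummy sessions. The dummy sessions are i.i.d.\ given $\theta$ and need not decode anything, and $M$ is chosen independently of everything else. Let $\alpha=\E[\frac1{M+1}]$. The databases carry nothing from one session to another. If $P_k$ and $P^0_k$ are the laws of a view in real and dummy sessions when $\theta=k$, the prediction on seeing $v$ is the maximum a posteriori estimate
\begin{align}\label{map}
\hat\theta(v)\in\arg\max_k\ \alpha P_k(v)+(1-\alpha)P_k^0(v).
\end{align}
A sequence of schemes has deception $d\in[0,\frac1K]$ if, in a real session, $\Pr(\hat\theta=\theta)\leq\frac1K-d+o(1)$ uniformly over strategies, views and tie-breaking rules. Its cost is the upper limit of $(\E[\Delta_{\rm real}]+\E[M]\,\E[\Delta_{\rm dummy}])/L$. The \emph{DIR capacity} is the reciprocal of the least cost.

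\section{Main Results}

For $\beta\geq0$, let $F_0(\beta)=0$ and, for $j\geq1$,
\begin{align}\label{F}
F_j(\beta)=\begin{cases}1+\min\{j-1,\ \beta\},&N=1,\\ 1+\min\{j-1,\ \beta+F_{j-1}(\beta)/N\},&N\geq2.\end{cases}
\end{align}
By induction, $F_j$ is nondecreasing in $j$ and $\beta$, and is $2$-Lipschitz in $\beta$. For $N\geq2$ we have $F_j(0)=D_j$, with $D_0=0$, and we put $c_j=\frac N{N-1}(j-D_j)$.

\begin{theorem}\label{thm:mem}
For a single database with $B$ bits of memory,
\begin{align}
\Delta^*=\min\{KL,\ L+\log B\}+O(\log L).
\end{align}
\end{theorem}

\begin{theorem}\label{thm:com}
Consider $N\geq2$ databases that exchange $B$ bits. There is a constant $\beta_0=\beta_0(N,K)>0$ such that, for $B\leq2^{\beta_0L}$,
\begin{align}\label{exact}
\Delta^*=D_KL+c_K\log B+O(\log L).
\end{align}
For every $B$, with $\beta=\frac1L\log B$,
\begin{align}\label{bounds}
F_K(\beta)L-O(\log L)\leq\Delta^*\leq\min\Big\{K,\ D_K+c_K\beta,\ \frac{N(1+\beta)}{N-1}\Big\}L+O(\log L).
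\end{align}
\end{theorem}

\begin{theorem}\label{thm:lin}
Let $N\geq2$ and $B\leq L^2$. Among $\frac1L$-private schemes with $T=1$ whose answers are $\F_2$-linear in $W$, the least expected download is $D_KL+\Theta(\sqrt B)$. This order is attained with $O(L^2)$ bits of upload.
\end{theorem}

\begin{theorem}\label{thm:dir}
Let $\frac1L\log B\to\beta<\infty$, and suppose that $N=1$, or $K=2$, or $\beta=0$. Put
\begin{align}
\Lambda=\min_{1\leq j\leq K-1}\Big(1+\frac1j\Big)F_j(\beta),\qquad \Gamma=\max_{1\leq j\leq K}j\big(\Lambda-F_j(\beta)\big).
\end{align}
For every $d\in[0,\frac1K]$, the DIR capacity is $\big(\Lambda-(\frac1K-d)\Gamma\big)^{-1}$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:mem}, a single database with $2^{\beta L}$ bits of memory has PIR capacity $1/\min\{K,1+\beta\}$. The capacity is $1$ when the memory is any polynomial in the total size of the files.
\end{remark}

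\begin{remark}
For $N\geq2$ we have $F_K(\beta)\geq\min\{K,D_K+\beta\}$. Hence $\Delta^*/L\to D_K$ if and only if $\log B=o(L)$. For $K=2$, the two sides of \eqref{bounds} meet for every $\beta$, at $\min\{2,1+\frac1N+\beta\}$. For every fixed $\beta$, their coefficients of $L$ also meet as $K\to\infty$, at the fixed point $\frac{N(1+\beta)}{N-1}$ of \eqref{F}.
\end{remark}

\begin{remark}
Taking $B=\epsilon^2L^2$ in Theorem~\ref{thm:lin}, the databases may exchange a constant fraction of everything they receive, at a rate loss of $O(\epsilon)$.
\end{remark}

\begin{remark}
The scheme of \cite{DIR} requires $d<\frac{(K-1)(N-1)}{K(N^K-N)}$. Theorem~\ref{thm:dir} covers all $d$, and the capacity is at least $\frac12$ since $\Lambda\leq2$. For $\beta=0$, the least cost is $1+\frac{Kd}{K-1}$ when $N=1$, and $2-\frac1K+d$ when $N=2$.
\end{remark}

\section{Retrieval Schemes}

Suppose that $r$ players hold inputs with joint law $P$ or $U$. Let $\adv_B(P,U)$ be the largest total variation distance between the two laws of the transcript, over deterministic blackboard protocols of at most $B$ bits. This quantity is jointly convex and obeys the triangle inequality, and shared coins do not increase it.

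Let $P^{\theta,w}$ be the law of all the queries given $\theta$ and $W=w$. For $N\geq2$, the players are the databases and we put $B'=B+1$. For $N=1$, we assign each time instance to a player, who writes the new state on the blackboard, and we put $B'=TB+1$. In both cases the last bit announces the result of an arbitrary test of a view. A scheme is therefore $\frac1L$-private if some law $U$ satisfies
\begin{align}\label{suff}
\adv_{B'}(P^{\theta,w},U)\leq\frac1{2L}\quad\text{for all }\theta,w.
\end{align}

\begin{lemma}\label{lem:plant}
Let $r\geq2$, and let $I$ be a finite set. For each $i\in I$, let $U_i=u_{i,1}\otimes\dots\otimes u_{i,r}$ be a product law on finite alphabets, and let $P_i$ have the same $r$ marginals. Suppose that
\begin{align}\label{rare}
\sum_{y:\,y_n=a}|P_i(y)-U_i(y)|\leq\eta\,u_{i,n}(a)\quad\text{for all }i,n,a.
\end{align}
If player $n$ holds the $n$th component for every $i$, then for all $\epsilon\in(0,1)$,
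\begin{align}
\adv_B\Big(\bigotimes_iP_i,\bigotimes_iU_i\Big)\leq\epsilon+r\eta B\ln(|I|/\epsilon).
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app1}. We use the lemma with $|I|\leq2^{KL}$, $r\leq L+1$, $B'\leq2(L+1)B+1$ and $\eta=2^{1-m}$. Taking $\epsilon=\frac1{6L}$, we can fix an integer
\begin{align}\label{m}
m=\log B+O(\log L)
\end{align}
for which the resulting bound on $\adv_{B'}$ is at most $\frac1{3L}$. Below, a \emph{random table} is a uniformly random function, sent as its list of values. All random choices are independent unless stated otherwise.

\subsection{Example: Two Databases and Two Files, $N=K=2$}

The answers are shown in Table~\ref{tab}. The $\psi_{n,k}$ are random tables with $m$ output bits, and the $a_i,b_i$ are tables with $s$ output bits.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
time&Database 1&Database 2\\\hline
1&$\psi_{1,1}(W_1),\ \psi_{1,2}(W_2)$&$\psi_{2,1}(W_1),\ \psi_{2,2}(W_2)$\\\hline
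2&$a_1(W_1),\ b_1(W_2)$&$a_2(W_1),\ b_2(W_2)$\\
&$a_3(W_1)+b_3(W_2)$&$a_4(W_1)+b_4(W_2)$\\\hline
\end{tabular}
\caption{Answers for $N=K=2$.}\label{tab}
\end{table}

For $\theta=1$, the pattern of \cite{SJ} sets $b_3=b_2$ and $b_4=b_1$, which an equality test exposes. Instead, after time 1, the user forms the cell of all $x\in\F_2^L$ that agree with $W_2$ under $\psi_{1,2}$ and $\psi_{2,2}$. On this cell it sets $b_3=b_2+z$ and $b_4=b_1+z'$, with uniform pads $z,z'$. All other entries are independent and uniform. The user cancels $W_2$ and obtains $2m+4s$ hash bits of $W_1$, and slightly more than $L$ of them suffice. The download is $4m+6s\approx\frac32L+m$.

The pads remove all correlation at the point $W_2$ itself. Any other point proposed by one database lies in the cell with probability at most $2^{-m}$. Lemma~\ref{lem:plant} shows that no protocol does much better than trying such points one at a time.

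\subsection{Scheme for a Single Database}\label{sec:A}

We describe the scheme for $r\geq2$ players. Choose integers $\gamma_1,\dots,\gamma_r\geq0$ such that any $r-1$ of them sum to at least $m$. Let $s=\lceil\frac L{r-1}\rceil$. For $x\in\Omega$, split $x_\theta$, padded with zeros, into $x_\theta^1,\dots,x_\theta^{r-1}\in\F_2^s$.

\begin{enumerate}
\item\textbf{Hashing:} Player $n$ receives a random table $\psi_n:\Omega\to\F_2^{\gamma_n}$. From the answers the user finds the cell $C=\{x:\psi_n(x)=\psi_n(W)\text{ for all }n\}$.
\item\textbf{Retrieval:} Player $n$ receives a table $f_n:\Omega\to\F_2^s$. The table $f_r$ is random. For $n<r$, the user draws a uniform pad $z_n$ and sets
\begin{align}
f_n(x)=f_r(x)+x_\theta^n+z_n,\qquad x\in C.
\end{align}
Outside $C$, the entries of $f_n$ are independent and uniform.
\end{enumerate}
Since $W\in C$, the user decodes $W_\theta^n=f_n(W)+f_r(W)+z_n$.

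To verify \eqref{suff}, let $U$ make all the tables independent and uniform, and fix $\theta$ and $w$. Because of the pads, the table entries at $w$ are independent and uniform under $P^{\theta,w}$, as they are under $U$. Condition on them. This fixes the hash values and the pads, and the tuples $(\psi_n(x),f_n(x))_{n\leq r}$ for $x\neq w$ become independent.

The law $P_x$ of such a tuple agrees with the uniform law $U_x$ off the event $x\in C$. On that event, each single $f_n(x)$ is uniform, so $P_x$ and $U_x$ have the same marginals. Under either law, the event has probability at most $2^{-m}$ given the entries of any one player. Hence \eqref{rare} holds with $\eta=2^{1-m}$, and \eqref{suff} follows from Lemma~\ref{lem:plant} and convexity.

For a single database, take $r=L+1$ and $T=2r$, with player $n$ acting at times $n$ and $r+n$. If $m\leq KL$, choose $\gamma_n\leq K$ with $\sum_n\gamma_n=m+K$. The download is then $L+1+m+K$. Downloading all the files is always an alternative, which proves the upper bound in Theorem~\ref{thm:mem}. For $N\geq2$, take $r=N$ and $\gamma_n=\lceil\frac m{N-1}\rceil$. The download is $\frac N{N-1}(L+m)+O(1)$, which gives the third term in \eqref{bounds}.

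\subsection{Generalized Scheme for Arbitrary $N\geq2$ and $K$}\label{sec:B}

We recall the pattern of \cite{SJ}. For each nonempty $J\subseteq[K]$, each database has $(N-1)^{|J|-1}$ \emph{slots} of type $J$. A slot $v$ of type $J$ returns $\sum_{k\in J}f_{v,k}(W_k)\in\F_2^s$. There are $N^KD_K$ slots in all, and each file appears in $N^K$ of them.

Fix $\theta$ and a nonempty $J\not\ni\theta$. Match the $(N-1)^{|J|}$ slots of type $J\cup\{\theta\}$ at each database bijectively with the slots of type $J$ at the other databases. This divides all slots not of type $\{\theta\}$ into \emph{groups}. A group has one \emph{parent} of type $J$ and $N-1$ \emph{children} of type $J\cup\{\theta\}$, and it contains exactly one slot of each database.

Let $\gamma=\lceil\frac m{N-1}\rceil$, assume $N\gamma\leq L$, and let $s=\lceil(L+\log(6L)-N\gamma)/N^K\rceil$.

\begin{enumerate}
\item\textbf{Hashing:} For every $n$ and $k$, database $n$ returns $\psi_{n,k}(W_k)$ for a random table $\psi_{n,k}:\F_2^L\to\F_2^\gamma$. Let $C_k=\{x:\psi_{n,k}(x)=\psi_{n,k}(W_k)\text{ for all }n\}$.
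\item\textbf{Retrieval:} All tables $f_{v,\theta}$ and all tables of parents are random. For a child $v$ with parent $v'$ of type $J$, and for $k\in J$, the user draws a uniform pad $z_{v,k}$ and sets $f_{v,k}=f_{v',k}+z_{v,k}$ on $C_k$. The remaining entries are independent and uniform.
\end{enumerate}
Subtracting parents and pads, the user learns $f_{v,\theta}(W_\theta)$ for all $N^K$ slots containing $\theta$. Together with the first step, these are $N\gamma+N^Ks\geq L+\log(6L)$ random hash bits of $W_\theta$. By a union bound they determine $W_\theta$, except with probability $\frac1{6L}$. In that exceptional case the user asks for $W_\theta$ directly. This adds at most $\frac1{6L}$ to $\adv_{B'}$ and $\frac16$ to the expected download.

For privacy, condition again on the entries at $w_1,\dots,w_K$, which are independent and uniform. The remaining entries are independent across the pairs $(k,x)$ with $x\neq w_k$. Their law differs from the uniform law only when $k\neq\theta$ and $x\in C_k$. Even on this event, the entries $f_{v,k}(x)$ held by one database are independent and uniform, because its slots belong to different groups. Thus the marginals agree, \eqref{rare} holds with $\eta=2^{1-m}$, and \eqref{suff} follows.

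The expected download is
\begin{align}
KN\gamma+N^KD_Ks+O(1)&=D_KL+(K-D_K)N\gamma+O(\log L)\nonumber\\
&=D_KL+c_K\log B+O(\log L).
\end{align}
If $N\gamma>L$, downloading all the files meets the same bound. This completes the upper bounds in Theorem~\ref{thm:com}.

\subsection{A One-Round Linear Scheme}\label{sec:C}

Here the equality of two matrices is hidden by noise of low rank. The next lemma is a distributional form of the rank lower bound of \cite{SS}. A short proof is in Appendix~\ref{app2}.

\begin{lemma}\label{lem:rank}
Let $G,G'$ be uniform in $\F_2^{s\times L}$, and let $E$ be a sum of $5\rho$ products $xy^{\mathsf T}$ of uniform vectors, all independent. If $\rho\geq2$ and $B\leq\rho^2$, then for two players $\adv_B\big((G,G+E),(G,G')\big)\leq2^{1-\rho}$.
\end{lemma}

Take an integer $\rho\geq\max\{2,\sqrt{B+1}\}$ and let $s=5K\rho+\lceil(L+\rho)/N^K\rceil$. Use the slots of Section~\ref{sec:B}, with no hashing step and with $f_{v,k}(x)=G_{v,k}x$. All matrices $G_{v,\theta}$ and all matrices of parents are uniform. A child $v$ with parent $v'$ of type $J$ has $G_{v,k}=G_{v',k}+E_{v,k}$ for $k\in J$, where the $E_{v,k}$ are independent copies of $E$.

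Subtracting the parent's answer from the child's gives $G_{v,\theta}W_\theta+\sum_kE_{v,k}W_k$. The second term lies in a known space of dimension at most $5K\rho$, which is independent of $G_{v,\theta}$. Working modulo that space, the user obtains at least $s-5K\rho$ uniformly random linear equations in $W_\theta$ from each slot containing $\theta$. These $L+\rho$ or more independently drawn equations have rank $L$, except with probability $2^{-\rho}$. The user checks the rank before sending the queries, and asks for $W_\theta$ directly if the check fails.

For privacy, replace the matrices $G_{v,k}$ of the children, for $k\neq\theta$, by fresh uniform matrices one at a time. In one such step, let one player simulate the database holding $v$, and let the other simulate all the remaining databases. The second player holds $G_{v',k}$. The first holds $G_{v,k}$ and nothing else that depends on $G_{v',k}$. All other randomness can be taken from shared coins. By Lemma~\ref{lem:rank}, each step costs at most $2^{1-\rho}$. After $O(1)$ steps all the matrices are independent and uniform, whatever $\theta$ is.

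The scheme is therefore $O(2^{-\rho})$-private, with download $D_KL+O(\rho)$ and upload $O(L(L+\rho))$. Since $B\geq\log^2L$, a suitable $\rho=O(\sqrt B)$ gives the upper bound in Theorem~\ref{thm:lin}.

\section{Converses}

\subsection{A List of Candidates}

The following lemma assumes only correctness, so it applies to both privacy and deception. A \emph{final view} is any view when $N\geq2$, and the view at time $T$ when $N=1$.

\begin{lemma}\label{lem:list}
For large $L$, there is a strategy using $O(B/L+\log L)$ bits under which every final view determines $\Delta'=\min\{\Delta,KL\}$ and a set $S\subseteq[K]$ with these properties:
\begin{enumerate}
\item[(a)] In every session, real or dummy, $\Delta'\geq L\,F_{|S|}(\frac1L\log B)-O(\log L)$.
\item[(b)] In a real session of a correct scheme, $\Pr(k\notin S\mid\theta=k)=O(1/L)$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
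Let $X_n$ be the set of $x\in\Omega$ with $Q(x)=Q(W)$ for all queries $Q$ sent to database $n$, and let $X=\bigcap_nX_n$. For $J\subseteq[K]$, let $\Omega_J=\{x:x_k=W_k\text{ for }k\notin J\}$ and
\begin{align}
h_n(J)=|J|L-\log|X_n\cap\Omega_J|,\qquad h(J)=|J|L-\log|X\cap\Omega_J|.
\end{align}
Given $\theta$ and $Z$, induction on time shows that $X$ is exactly the set of contents that produce the same answers as $W$. In a real session, correctness forces $x_\theta=W_\theta$ on $X$, so
\begin{align}\label{dec}
h(J)=L+h(J\setminus\{\theta\})\quad\text{whenever }\theta\in J.
\end{align}

\emph{Upper estimates for $h$.} Fix $\theta$, $Z$ and the files outside $J$. A possible sequence $a$ of answers has probability $p(a)=2^{-h(J)}$. For any nonnegative $q$ with $\sum_aq(a)\leq1$,
\begin{align}\label{markov}
\Pr\big(p(a)<q(a)/L\big)\leq1/L.
\end{align}
Let the user continue with null queries after any impossible answers. Then $2^{-\Delta}$ is the probability of $a$ when the answers are fair coin flips. Also, $2^{-\sum_nh_n(J)}$ is the probability of $a$ when the databases hold \emph{independent} uniform elements of $\Omega_J$. Both are valid choices of $q$.

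For $N\geq2$, each database announces its own download, capped at $KL$, and the integers $\lfloor h_n(J)\rfloor$. Define
\begin{align}
\overline h(J)=\min\Big\{\Delta',\ \sum_n\lfloor h_n(J)\rfloor\Big\},\qquad
\underline h(J)=\min\Big\{|J|L,\ b+\max_n\lfloor h_n(J)\rfloor\Big\},
\end{align}
where $b=\max\{0,\log B-3\log L-1\}$. For $N=1$, the database keeps a counter for $\Delta'$, and we define $\overline h(J)=\Delta'$ and $\underline h(J)=\min\{|J|L,b\}$. Put $\lambda=\log L+N$. By \eqref{markov} and $h(J)\leq KL$, except with probability $O(1/L)$,
\begin{align}\label{up}
h(J)\leq\overline h(J)+\lambda\quad\text{for all }J.
\end{align}

\emph{Lower estimates for $h$.} Let $R=\lfloor B/L^2\rfloor$, so that $R\geq L2^b$ whenever $b>0$. For $N\geq2$ and each $J$, database $n$ writes down $R$ uniform samples from $X_n\cap\Omega_J$, and the others report which of them lie in their own sets. For $N=1$, the database takes $R$ uniform samples from $\Omega_J$ using its coins. It keeps one bit per sample, recording whether that sample has agreed with $W$ on every query so far. The total cost is $O(RL+\log L)$ bits.

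Call a sample that lies in $X$ a \emph{witness}. Let $S_0$ be the set of $k$ such that $x_k=W_k$ for every witness $x$. In a real session, $\theta\in S_0$.

Suppose that $h(J)<\underline h(J)$. Then $X\cap\Omega_J$ has at least two points, and it fills more than a $2^{-b}$ fraction of one of the sampled sets. In particular $b>0$. Each sample from that set is a witness other than $W$ with probability at least $2^{-b-1}$. Such a witness is therefore found except with probability $e^{-L/2}$, and it shows that $J\not\subseteq S_0$. Hence, except with probability $O(1/L)$,
\begin{align}\label{low}
h(J)\geq\underline h(J)\quad\text{for all }J\subseteq S_0.
\end{align}

\emph{The list.} Let $S$ be the set of $k\in S_0$ such that
\begin{align}\label{test}
\overline h(J)+\lambda\geq L+\underline h(J\setminus\{k\})\quad\text{whenever }k\in J\subseteq S_0.
\end{align}
Property (b) follows from \eqref{dec}, \eqref{up} and \eqref{low}. For (a), we claim that $\overline h(J)\geq LF_{|J|}(b/L)-|J|\lambda$ for every $J\subseteq S$. For $N=1$, this is immediate from \eqref{test}. For $N\geq2$, it follows from \eqref{test} by induction on $|J|$, because $\max_n\lfloor h_n(J)\rfloor\geq\overline h(J)/N$. Now take $J=S$ and use $b=\log B+O(\log L)$.
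\end{proof}

In a $\frac1L$-private scheme, the probability of an event determined by a final view changes by at most $\frac1L$ when $\theta$ changes. By (b), $S=[K]$ with probability $1-O(1/L)$. By (a), $\E[\Delta]\geq LF_K(\frac1L\log B)-O(\log L)$. This completes the proofs of Theorem~\ref{thm:mem} and of \eqref{bounds}.

\subsection{The Exact Coefficient in Theorem~\ref{thm:com}}

Let $N\geq2$ and $\log B\leq\beta_0L$, and keep the notation above. Lemma~\ref{lem:list} forces a gap of $b$ between $h(J)$ and $h_n(J)$. We now show that a nearly optimal private scheme must pay this gap once \emph{for each file} in $J$.

\emph{Step 1: nearly optimal sessions are rigid.} Let $t=2K\log(BL)$, and let $\mathcal E_1$ be the event that $S=[K]$ and $\Delta'\leq D_KL+t$. On $\mathcal E_1$, \eqref{test} gives
\[
\overline h(J)+\lambda\geq L+\max_n\lfloor h_n(J\setminus\{k\})\rfloor\quad\text{for all }k\in J.
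\]
Upward induction gives $\sum_nh_n(J)\geq D_{|J|}L-O(t)$. Downward induction, starting from $\overline h([K])\leq D_KL+t$, gives $h_n(J)\leq D_{|J|}L/N+O(t)$ for $J\neq[K]$. Therefore
\begin{align}\label{rigid}
h_n(J)=D_{|J|}L/N+O(t)\quad\text{for all $n$ and all }J\neq[K].
\end{align}

\emph{Step 2: a further test.} Fix $k\in J\neq[K]$ and two databases $n\neq n'$. Let $\pi_n$ and $\pi$ be the laws of $x_k$ for $x$ uniform on $X_n\cap\Omega_J$ and on $X\cap\Omega_J$, respectively. Counting points gives
\begin{align}\label{post}
\pi_n(W_k)=2^{-L+h_n(J)-h_n(J\setminus\{k\})},\qquad\pi(W_k)=2^{-L+h(J)-h(J\setminus\{k\})}.
\end{align}
Put $\xi=L/N^K$, $\mathcal T=\{y:\pi_{n'}(y)\geq2^{\xi-L}\}$ and $\omega=\pi_n(\mathcal T)$. Database $n$ writes down $R$ fresh samples from $\pi_n$, and database $n'$ reports a \emph{hit} if one of them lies in $\mathcal T$. Running this test for all $(J,k,n,n')$ costs $O(B/L+1)$ more bits, which fits the budget. Let $\mathcal E_2$ be the event that no test has a hit.

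On $\mathcal E_1$, \eqref{rigid} gives $h_{n'}(J)-h_{n'}(J\setminus\{k\})=L/N^{|J|}+O(t)$. This is at least $\xi$ if $\beta_0$ is small and $L$ is large. Thus $W_k\in\mathcal T$ on $\mathcal E_1$.

\emph{Step 3: hits are rare on $\mathcal E_1$.} Consider again the experiment in which the databases hold independent uniform elements $W^{(1)},\dots,W^{(N)}$ of $\Omega_J$. Fix all of them except $W^{(n')}$. As $W^{(n')}$ varies, the sets $X_{n'}\cap\Omega_J$ partition $\Omega_J$. So $\pi_{n'}(y)$ has mean $2^{-L}$ for each fixed $y$, and in particular for $y=W_k^{(n)}$. Given the answers, $W_k^{(n)}$ has law $\pi_n$. Markov's inequality now shows that $\omega$ has mean at most $2^{-\xi}$ in this experiment.

Hence $q(a)=\omega\,2^{\xi-\sum_ih_i(J)}$ is a valid choice in \eqref{markov}. In the true session, except with probability $1/L$,
\begin{align}\label{omega}
\omega\leq L\,2^{-\xi+\sum_ih_i(J)-h(J)}.
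\end{align}
Suppose that $\theta\in J$. On $\mathcal E_1$, \eqref{dec} and \eqref{rigid} give
\[
h(J)\geq L+h_n(J\setminus\{\theta\})=D_{|J|}L+O(t)=\textstyle\sum_ih_i(J)+O(t).
\]
Then \eqref{omega} yields $R\omega\leq2^{-\xi+O(t)}\leq1/L$, if $\beta_0$ is small. So the event ``$\mathcal E_1$ holds and this test has a hit'' has probability $O(1/L)$ when $\theta\in J$. It is determined by every final view, so by privacy the same bound holds for every $\theta$. Thus $\Pr(\mathcal E_1\setminus\mathcal E_2)=O(1/L)$.

\emph{Step 4: the absence of hits forces the gaps.} A test with $\omega>2^{-b}$ has a hit except with probability $e^{-L}$. Moreover, given $\theta$, $Z$, the answers and the files outside $J$, the file $W_k$ has law $\pi$. Hence
\[
\Pr\big(W_k\in\mathcal T,\ \pi_n(W_k)>L\omega\,\pi(W_k)\big)\leq1/L.
\]
On $\mathcal E_1\cap\mathcal E_2$, apart from an event of probability $O(1/L)$, we therefore have $\pi_n(W_k)\leq L2^{-b}\pi(W_k)$ in every test. By \eqref{post},
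\[
h(J)-h_n(J)\geq h(J\setminus\{k\})-h_n(J\setminus\{k\})+b-\log L.
\]
Telescoping gives $h(J)\geq h_n(J)+|J|(b-\log L)$ for all $n$ and all $J\neq[K]$. Together with \eqref{dec} and \eqref{up}, this shows that the index $k=\theta$ satisfies
\begin{align}\label{strong}
\overline h(J)\geq L+(|J|-1)b+\frac1N\overline h(J\setminus\{k\})-K\lambda\quad\text{for all }J\ni k.
\end{align}
For each $k$, the event ``$\mathcal E_1\cap\mathcal E_2$ holds and \eqref{strong} fails'' is determined by every final view. By privacy, it has probability $O(1/L)$ under every $\theta$.

\emph{Step 5: conclusion.} We have $D_j=1+D_{j-1}/N$ and $c_j=j-1+c_{j-1}/N$. If \eqref{strong} holds for all $k$, induction therefore gives $\Delta'\geq\overline h([K])\geq D_KL+c_Kb-O(\log L)$. If $S=[K]$ but $\mathcal E_1$ fails, the same bound holds because $t\geq c_Kb$. These two cases have total probability $1-O(1/L)$, which proves \eqref{exact}.

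\subsection{Linear Schemes}

We use the following result \cite[Theorem~1.8]{SS}. Two players holding subspaces $V,V'$ of a binary vector space, of known dimensions at most $e$, can decide whether $\dim(V+V')\leq e$ with error $\frac13$ using $O((e-\dim V+1)(e-\dim V'+1))$ bits and shared coins.

In a one-round linear scheme, let $V_n(J)$ be the row space of the query of database $n$, restricted to the columns of the files in $J$. Then $h_n(J)=\dim V_n(J)$ and $h(J)=\dim\sum_nV_n(J)$. The databases announce all the $h_n(J)$. By \eqref{dec}, the inequalities $\sum_nh_n(J)\geq L+\max_nh_n(J\setminus\{k\})$ for $J\ni k$ always hold when $k=\theta$. By privacy, they hold for all $k$ except with probability $K/L$, and they then imply $\sum_nh_n(J)\geq D_{|J|}L$.

Let $\mathcal E$ be the event that they hold for all $k$ and that $\sum_nh_n([K])\leq D_KL+t$. Here $t=c\sqrt B$, for a small constant $c<N^{-3}$. Put $a=D_{K-1}L/N$ and $J=[K]\setminus\{k\}$. On $\mathcal E$, we have $a-(N-1)t\leq h_n(J)\leq a+t$ for all $n$ and $k$. Say that $k$ \emph{passes} if $\dim(V_1(J)+V_n(J))\leq a+t$ for all $n$.

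On $\mathcal E$, the index $\theta$ passes, since then $h(J)=h([K])-L\leq a+t$. Any index that passes has $h(J)\leq a+N^2t<Na$. For $k\neq\theta$, however, \eqref{dec} gives $h(J)\geq L+D_{K-2}L/N=Na$. So $\theta$ is the only index that passes.

By the cited result and repetition, the databases find $\theta$ on $\mathcal E$ with error $0.01$ using $O(t^2+\log L)\leq B$ bits. Apply privacy to the events $\mathcal E$ and ``$\mathcal E$ holds and the output is $k$''. This gives $\Pr(\mathcal E\mid\theta=k)\leq2/L$. Since $\Delta\geq\sum_nh_n([K])$, we obtain $\E[\Delta]\geq D_KL+t-O(1)$, which completes the proof of Theorem~\ref{thm:lin}.

\section{Deception}

We now prove Theorem~\ref{thm:dir}. Write $F_j=F_j(\beta)$ and $p=\frac1K-d$, and note that $\Gamma\geq\Lambda-1>0$.

\subsection{Achievability}

In the cases covered, Theorems~\ref{thm:mem} and~\ref{thm:com} give a $\frac1L$-private scheme of cost $F_j+o(1)$ on any $j\leq K$ files. For $j=1$ this is a direct download. Let $j_0$ attain $\Lambda$, let $j_1$ attain $\Gamma$, and put $\tau=j_1p\leq1$.

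\textbf{Real sessions:} With probability $\tau$, the user picks a uniform set $S\ni\theta$ of size $j_1$ and a uniform label $g\in S$. Otherwise it picks a uniform $S\ni\theta$ of size $j_0$ and a uniform label $g\notin S$. It runs the private scheme on the files in $S$ and attaches the tag $(S,g)$ to every query. The tag has the same probability $w(S,g)$ for all $\theta\in S$. By symmetry, for each $g$,
\begin{align}\label{w}
\sum_{S\ni g}w(S,g)=\frac\tau{j_1},\qquad\sum_{S\not\ni g}w(S,g)=\frac{1-\tau}{j_0}.
\end{align}

\textbf{Dummy sessions:} Take $M=2$ and $\epsilon=L^{-1/2}$. For requirement $g$, a dummy session uses the tag $(S,g)$ with probability $\frac12w(S,g)(\mathbf 1\{g\notin S\}+\epsilon)$, and runs the private scheme on $S$ for any fixed index in $S$. By \eqref{w}, these probabilities sum to at most $1$. With the remaining probability, all queries are null and untagged.

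In the mixture \eqref{map}, the tag $(S,g)$ has weight $\frac13(1+\epsilon)w(S,g)$ for $k=g$, weight $\frac13w(S,g)$ for $k\in S\setminus\{g\}$, and weight zero otherwise. Given the tag, the corresponding laws $\mu_k$ of the view, and its laws in real sessions, are pairwise within $\frac1L$. The set $A_k=\{v:\mu_k(v)\geq(1+\epsilon)\mu_g(v)\}$ therefore has $\mu_g(A_k)\leq\frac1{\epsilon L}$. Hence the prediction is $g$ with probability $1-o(1)$, and it is correct in a real session with probability $\tau/j_1+o(1)=p+o(1)$. By \eqref{w}, the cost is
\begin{align}
\tau F_{j_1}+(1-\tau)\Big(1+\frac1{j_0}\Big)F_{j_0}=\Lambda-p\Gamma.
\end{align}

\subsection{Converse}

Use the strategy of Lemma~\ref{lem:list}. Let $v$ be a final view, with list $S$ and prediction $g$. Put $\kappa=\frac{1-\alpha}\alpha$, so that $\E[M]\geq\kappa$ by Jensen's inequality. By \eqref{map}, $P_g(v)+\kappa P_g^0(v)\geq\max_kP_k(v)$. With $P'_k(v)=P_k(v)\mathbf 1\{k\in S\}$, $K$ times the normalized download is at least
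\begin{align}\label{cost}
\sum_v\frac{\Delta'}L\sum_k\big(P_k(v)+\kappa P_k^0(v)\big)\geq\sum_vF_{|S|}\Big(\sum_{k\neq g}P_k'(v)+\max_kP_k'(v)\Big)-o(1).
\end{align}
Here we used Lemma~\ref{lem:list}(a), and the fact that the parentheses on the right sum to at most $2K$.

Every nonempty $S'\subseteq S$ of size $j$ satisfies
\begin{align}
F_{|S|}\big(|S'\setminus\{g\}|+1\big)\geq\Lambda j-\Gamma\,\mathbf 1\{g\in S'\}.
\end{align}
Indeed, if $g\in S'$, then $jF_j\geq\Lambda j-\Gamma$. If $g\notin S'$, then $j\leq K-1$ and $(j+1)F_j\geq\Lambda j$. Apply this to $S'=\{k:P_k'(v)\geq u\}$ and integrate over $0<u\leq\max_kP'_k(v)$. The sum on the right of \eqref{cost} is then at least
\begin{align}
\Lambda\sum_{v,k}P_k'(v)-\Gamma\sum_vP_g(v)\geq K(\Lambda-p\Gamma)-o(1),
\end{align}
by Lemma~\ref{lem:list}(b) and the deception requirement. This proves Theorem~\ref{thm:dir}.

\section{Discussion and Conclusions}

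Perfect isolation of the queries is not needed for private or deceptive retrieval. A subexponential flow of information between the databases leaves the PIR capacity unchanged, and a single database with subexponential memory allows rate $1$. In both cases the price of a budget $B$ is logarithmic, and we found its exact coefficient.

The optimal schemes send tables of exponential length. Some upload beyond $B$ bits is unavoidable, since otherwise the databases can collect all the queries. The linear scheme is economical in this respect. Its queries do not depend on the files, so they can be reused on consecutive blocks of longer files. Its $N$ queries can also be sent to one database at $N$ successive times, with $NB$ in place of $B$.

Several questions remain open. For $N\geq2$, $K\geq3$ and $\beta>\beta_0$, the bounds in \eqref{bounds} do not meet in general. For $N\geq2$ and $K\geq3$, we have found the DIR capacity only when $\beta=0$. We have not treated databases that answer falsely. Finally, Theorem~\ref{thm:dir} allows memory and communication within a session, but keeps the assumption of \cite{DIR} that a real session is not linked to its later dummy sessions.

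\appendix

\section{Proof of Lemma~\ref{lem:plant}}\label{app1}

Information is measured in nats in this appendix.

\textbf{Step 1: an inequality.} For $\rho_1,\dots,\rho_r\geq0$, we claim that
\begin{align}\label{point}
1+\sum_n(\rho_n-1)-\prod_n\rho_n\leq r\sum_n(\sqrt{\rho_n}-1)^2.
\end{align}
Write $\sqrt{\rho_n}=1+e_n$. Let $e^+$ and $e^-$ be the sums of the positive and negative parts of the $e_n$. Then $\prod_n(1+e_n)\geq(1+e^+)(1-e^-)$ and $\prod_n\rho_n\geq2\prod_n(1+e_n)-1$. So the left side of \eqref{point} is at most $\sum_ne_n^2+2e^+e^-$. Since $4e^+e^-\leq(\sum_n|e_n|)^2\leq r\sum_ne_n^2$ and $r\geq2$, the claim follows.

\textbf{Step 2: one coordinate.} Drop the index $i$. Let $\Pi$ be produced from $Y=(Y_1,\dots,Y_r)$ by a channel of product form, $p(\pi|y)=\prod_nc_n(\pi,y_n)$. Write $p_U$ and $p_P$ for probabilities when $Y\sim U$ and $Y\sim P$. Since $U$ is a product law, every $y$ in its support satisfies
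\[
p(\pi|y)=p_U(\pi)\prod_n\rho_n,\qquad\rho_n=\frac{p_U(\pi|y_n)}{p_U(\pi)}.
\]
Define $\Phi_y(\pi)=p(\pi|y)-p_U(\pi)\big(1+\sum_n(\rho_n-1)\big)$. It sums to zero over $\pi$, so $\frac12\|\Phi_y\|_1$ is the mass of its negative part. By \eqref{point} and $(\sqrt\rho-1)^2\leq\rho\ln\rho-\rho+1$,
\[
\tfrac12\|\Phi_y\|_1\leq r\sum_n\mathrm{KL}\big(p_U(\cdot|y_n)\,\|\,p_U\big).
\]
Because $P$ and $U$ have the same marginals, $p_P-p_U=\sum_y(P(y)-U(y))\Phi_y$. Using \eqref{rare} and then the independence of the $Y_n$ under $U$,
\begin{align}\label{one}
\tfrac12\|p_P-p_U\|_1\leq r\eta\sum_nI_U(Y_n;\Pi)\leq r\eta\,I_U(Y;\Pi).
\end{align}

\textbf{Step 3: interpolation.} Fix a protocol with transcript $\Pi$, and a set $A$ of transcripts. For $\tau\in[0,1]$, put each $i\in I$ into a set $J$ independently with probability $\tau$. Draw $Y_i$ from $P_i$ if $i\in J$, and from $U_i$ otherwise. Let $f(\tau)=\Pr(\Pi\in A)$. For $0<\tau<1$,
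\[
f'(\tau)=\sum_i\big(\Pr(\Pi\in A\mid i\in J)-\Pr(\Pi\in A\mid i\notin J)\big).
\]
Let $G=(J,(Y_j)_{j\in J})$, and let $G_{-i}$ be the same data with index $i$ omitted. Given $G_{-i}$, each coordinate other than $i$ is either constant or independent across the players. The inputs leading to a given transcript form a product set. Hence the channel from $Y_i$ to $\Pi$ has product form. By \eqref{one}, the $i$th term of $f'(\tau)$ is at most
\[
r\eta\,I(Y_i;\Pi\mid G_{-i},\,i\notin J)=\frac{r\eta}{1-\tau}\,I(Y_i;\Pi\mid G)
\]
in absolute value, where the equality holds because $G$ determines $Y_i$ when $i\in J$. The $Y_i$ are independent given $G$, so $\sum_iI(Y_i;\Pi\mid G)\leq H(\Pi)\leq B$. Thus $|f'(\tau)|\leq r\eta B/(1-\tau)$. Integrate up to $\tau=1-\epsilon/|I|$. At that point $J=I$ except with probability $\epsilon$, so $|f(1)-f(\tau)|\leq\epsilon$. \qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app2}

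For a signed measure $\sigma$ on $\F_2^{s\times L}$, put $\hat\sigma(\Xi)=\sum_E\sigma(E)(-1)^{\langle\Xi,E\rangle}$. Fix a protocol $\Pi$, and define $\sigma^\Pi(\pi)=\sum_E\sigma(E)\Pr_G(\Pi(G,G+E)=\pi)$. Clearly $\|\sigma^\Pi\|_1\leq\|\sigma\|_1$.

Each transcript $\pi$ corresponds to a rectangle of inputs, of uniform measure $\mu_\pi$. Fourier expansion, the Cauchy--Schwarz inequality and Parseval's identity give $|\sigma^\Pi(\pi)|\leq\sqrt{\mu_\pi}\max|\hat\sigma|$. There are at most $2^B$ transcripts and $\sum_\pi\mu_\pi=1$, so $\|\sigma^\Pi\|_1\leq2^{B/2}\max|\hat\sigma|$.

Let $\nu_j$ be the law of a sum of $j$ random products $xy^{\mathsf T}$, and let $\nu_\infty$ be the uniform law. With $z=2^{-\operatorname{rank}\Xi}$, we have $\hat\nu_j(\Xi)=z^j$ and $\hat\nu_\infty(\Xi)=\mathbf 1\{z=1\}$.

Let $q(z)=\sum_jq_jz^j$ be the polynomial of degree at most $\rho$ with $q(1)=0$ and $q(2^{-i})=2^{-4i\rho}$ for $1\leq i\leq\rho$. The node $2^{-i}$ is at distance at least $2^{-i-1}$ from every other node. Lagrange's formula therefore gives
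\[
\sum_j|q_j|\leq\sum_{i\geq1}2^{-4i\rho}\,2^\rho\,2^{(i+1)\rho}\leq2^{1-\rho}.
\]
Put $\sigma_1=\sum_jq_j\nu_{\rho+j}$ and $\sigma_2=\nu_{5\rho}-\nu_\infty-\sigma_1$. Then $\|\sigma_1\|_1\leq2^{1-\rho}$. Also $\hat\sigma_2=z^\rho(z^{4\rho}-q(z))-\mathbf 1\{z=1\}$, which vanishes when $\operatorname{rank}\Xi\leq\rho$ and is at most $2^{-\rho^2}$ in absolute value otherwise. The distance between the two laws of the transcript is thus at most $\frac12(2^{1-\rho}+2^{B/2-\rho^2})\leq2^{1-\rho}$. \qed

\end{document}
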